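# Minimax Rates for Non-stationary CMDPs: The Value of Local Budgets, Strict Feasibility and a Stable Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of Ding and Lavaei (2023) for non-stationary constrained Markov decision processes (CMDPs) can be strengthened. Their best tabular bound on dynamic regret and constraint violation over $M$ episodes is $\gamma^{-1}M^{2/3}(B_\Delta+B_\star)^{1/3}$. Here $B_\Delta$ is the variation of the model, $B_\star$ is the variation of the optimal policy, and $\gamma$ is a feasibility margin. Their results need either this margin or local variation budgets, and they let errors cancel across episodes. We determine the minimax rate when errors may not cancel. Up to logarithms and a polynomial in the size of the CMDP, it is
$$\min\Big\{M^{2/3}(B_\Delta+B_\star)^{1/3},\ M^{2/3}(B_\Delta/\gamma)^{1/3},\ M^{3/4}B_\Delta^{1/4}\Big\},$$
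and it falls to $M^{2/3}B_\Delta^{1/3}$ when local budgets are given. The last rate is unavoidable even if the learner knows that one policy is optimal in every episode. A polynomial-time algorithm attains all of these rates. For the original criteria, which allow cancellation, we show that no algorithm can adapt to an unknown $B_\star$ without a margin.

## 1 Introduction

In safe reinforcement learning (RL), an agent collects reward while keeping a second quantity, the utility, above a threshold. The usual model is the CMDP (Altman 1999). When the environment drifts, a policy that looks slightly unsafe is ambiguous: it may be unsafe, or the data may be stale. Keeping it risks a small violation in every episode. Discarding it risks a large loss of reward, because the optimal value of a CMDP is not continuous in the model.

Ding and Lavaei (2023) gave the first guarantees for this problem. They resolve the ambiguity by assuming either known local variation budgets or uniform strict feasibility. Their bounds grow with the sum $B_\Delta+B_\star$, and they give no lower bounds.

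Experience without constraints suggests that this sum is an artifact of the analysis. There, regret of order $M^{2/3}B_\Delta^{1/3}$ is attainable whatever $B_\star$ is (Wei and Luo 2021). In a bandit with a fixed best arm, regret of order $\sqrt M$ is attainable whatever $B_\Delta$ is (Auer et al. 2002).

We show that both statements fail under a constraint, once each episode is charged for its own shortfall. Without constraints this way of charging is automatic, since no policy beats the optimum. Our contributions are as follows.

- **A fixed optimal policy does not help.** Regret or violation is at least of order $M^{2/3}B_\Delta^{1/3}/\log^3M$, even when $B_\star=0$ is known and both assumptions hold (Theorem 4).
- **A moving optimal policy hurts.** With neither assumption, the lower bound grows as $M^{2/3}B_\star^{1/3}$ until it reaches $M^{3/4}B_\Delta^{1/4}$ (Theorem 5).
- **These bounds are attained.** One algorithm matches them in every regime (Theorem 6 and Table 1). In particular, the rate $M^{2/3}(B_\Delta+B_\star)^{1/3}$ needs neither assumption and no cancellation.
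- **Adapting to $B_\star$ is impossible without a margin.** This holds for the original criteria and with local budgets (Theorem 8).

| Assumption | Ding and Lavaei: upper bounds, with cancellation | This paper: upper and lower bounds, without cancellation |
|---|---|---|
| Local budgets | regret $M^{(1+\rho)/2}B^{1/3}$, violation $M^{(2-\rho)/2}B^{1/3}$ | $M^{2/3}B_\Delta^{1/3}$ |
| Margin $\gamma$ | $\gamma^{-1}M^{2/3}B^{1/3}$ | $\min\{M^{2/3}B^{1/3},\,M^{2/3}(B_\Delta/\gamma)^{1/3},\,M^{3/4}B_\Delta^{1/4}\}$ |
| Neither | none | $\min\{M^{2/3}B^{1/3},\,M^{3/4}B_\Delta^{1/4}\}$ |

*Table 1: Tabular rates for $1\le B_\Delta\le M$, with $B=B_\Delta+B_\star$ and $\rho\in[1/3,1/2]$. Logarithms and polynomial factors in the size of the CMDP are omitted.*

### Related work

**Non-stationary RL.** The rate $M^{2/3}B_\Delta^{1/3}$ is due to Besbes, Gur and Zeevi (2014) for bandits. See Mao et al. (2020) and Wei and Luo (2021) for MDPs. The budget $B_\star$ comes from policy optimization (Fei et al. 2020; Zhong et al. 2021). In unconstrained bandits one can adapt to an unknown number of changes of the best arm (Suk and Kpotufe 2022; Abbasi-Yadkori, György and Lazić 2023). Theorem 8 shows that a single constraint can prevent this.

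**CMDP.** Criteria without cancellation are standard for stationary CMDPs (Efroni, Mannor and Pirotta 2020; Müller et al. 2024). Under drift and strict feasibility, Wei et al. (2023) obtain tabular regret $\widetilde O(B_\Delta^{1/3}M^{4/5})$ and zero violation, with cancellation. Stradi et al. (2024) bound static regret and uncancelled violation by $\sqrt M$ plus a corruption level, which one change of the model can make linear in $M$. Related bandit models are studied by Liu, Jiang and Li (2022) and Si Salem (2026). Aggarwal (2026) proves regret–violation trade-offs for noisy convex constraints by a two-point test. To our knowledge, none of these works determines the joint dependence on $B_\Delta$, $B_\star$ and $\gamma$.

**Techniques.** Theorem 4 adapts the moment-matching method of Lepski, Nemirovski and Spokoiny (1999). Its closest statistical analogue is the difficulty of testing positivity (Juditsky and Nemirovski 2002). Hiding short favorable periods, as in Theorem 5, goes back to Garivier and Moulines (2011).

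Our algorithm builds on the optimistic linear program of Efroni, Mannor and Pirotta (2020). It also uses a doubling-type stopping rule (Jaksch, Ortner and Auer 2010), fresh data from past policies (Agarwal et al. 2020), and widths inversely proportional to counts (Lee and Oh 2025). Its estimator is a data-driven form of confidence widening (Cheung, Simchi-Levi and Zhu 2020), based on the scan statistic of Page (1954).

## 2 Preliminaries

**Model.** There are $S$ states, $A$ actions, and $M\ge2$ episodes of $H$ steps, each starting at $x_1$. Episode $m$ has transition kernels $P_h^m$, rewards $r_h^m(x,a)\in[0,1]$ and utilities $g_h^m(x,a)\in[0,1]$. The sequence of models is unknown and fixed in advance. In episode $m$ the learner picks a randomized Markov policy $\pi^m$. It observes the states, rewards and utilities along its own trajectory. For $\diamond\in\{r,g\}$, let $V_\diamond^{\pi,m}$ be the expected total of $\diamond$ under $\pi$ in episode $m$.

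**Constrained MDP.** The threshold $b\in(0,H]$ is known. An optimal policy $\pi^{\star,m}$ maximizes $V_r^{\pi,m}$ subject to $V_g^{\pi,m}\ge b$. We assume that this problem is always feasible, and write $V_r^{\star,m}$ for its value.

**Performance metrics.** Ding and Lavaei use the signed criteria
$$\mathrm{DR}=\sum_{m}\big(V_r^{\star,m}-V_r^{\pi^m,m}\big),\qquad \mathrm{CV}=\Big[\sum_m\big(b-V_g^{\pi^m,m}\big)\Big]_+ .$$
The versions without cancellation are
$$\mathrm{DR}^+=\sum_{m}\big[V_r^{\star,m}-V_r^{\pi^m,m}\big]_+,\qquad \mathrm{CV}^+=\sum_m\big[b-V_g^{\pi^m,m}\big]_+ .$$
Clearly $\mathrm{DR}\le\mathrm{DR}^+$ and $\mathrm{CV}\le\mathrm{CV}^+$.

**Variation budget.** Let $\|\cdot\|_2$ be the Euclidean norm of a table. We require
$$\sum_{m<M}\sum_h\Big(\|P_h^{m+1}-P_h^m\|_2+\|r_h^{m+1}-r_h^m\|_2+\|g_h^{m+1}-g_h^m\|_2\Big)\le B_\Delta \tag{1}$$
and, for some choice of optimal policies,
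$$\sum_{m<M}\sum_h\max_x\big\|\pi_h^{\star,m+1}(\cdot|x)-\pi_h^{\star,m}(\cdot|x)\big\|_1\le B_\star. \tag{2}$$
These are the tabular budgets of Ding and Lavaei. For any sequence of policies, we call the sum in (2) its *path length*.

## 3 Assumptions on the drifting constraints

**Assumption 1 (Local budgets).** For each interval $\mathcal E$ of episodes, the learner is given a bound $B_{\mathcal E}$ on the variation of $P$ and $g$ within $\mathcal E$, measured as in (1). Over disjoint intervals these bounds sum to at most $B_\Delta$.

**Assumption 2 (Margin $\gamma$).** For every $m$, some policy $\bar\pi^m$ has $V_g^{\bar\pi^m,m}\ge b+\gamma$.

Let $\mathcal M(B_\Delta,B_\star,\gamma)$ be the class of instances satisfying (1), (2) and Assumption 2. The case $\gamma=0$ is plain feasibility, and then any ratio with denominator $\gamma$ is $+\infty$. The learner may know the parameters of the class. Assumption 1 is in force only where stated.

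**Remark 3.** Ding and Lavaei allow known thresholds $b_m$ that vary freely. One can reduce to the fixed threshold $H/(H+1)$ by adding $H-b_m$ to the first utility and dividing all utilities by $H+1$. The variation of $b_m$ is then charged to $B_\Delta$.

## 4 Safe exploration without cancellation

### High-level idea

Restarted optimistic methods estimate each transition with an error as large as the local drift. Without a margin or a local budget, that error can make the optimal policy look infeasible.

We use a quantity that remains feasible under drift. Every $\pi^{\star,m}$ satisfies its own constraint, so the *time average* of their utilities is at least $b$. We build a linear program that contains the time average of their occupancy measures. This requires all parts of the model to be sampled evenly over one common period. The algorithm therefore replays its earlier policies in random order and estimates the model from the latest replay alone.

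Fix a restart period $W\in[M]$ and a failure probability $p\in(0,1)$. Write $z=(h,x,a)$, and set
$$Z=SAH,\qquad \iota=\ln(16SZM^4/p),\qquad \eta=W^{-1/2},\qquad \tau=2H\iota\sqrt W .$$

### Envelope estimation

Consider a replay of $N$ episodes, where $N$ is a power of two. Let $k=k(z)$ be the largest power of two such that, when the replay is cut into $k$ equal consecutive bins, $z$ is visited in every bin. Put $k(z)=0$ if $z$ is never visited. The *width* of $z$ is
$$w(z)=\tau/\max\{\tau,k(z)\}.$$

The *coordinates* of $z$ are $P^m(x'|z)$ for each $x'$, $r^m(z)$ and $g^m(z)$. For a given coordinate, let $Y_i\in[0,1]$ be its observation at the first visit in bin $i$. For a transition coordinate, $Y_i$ indicates a move to $x'$. If $k\le\tau$, set $U=1$. Otherwise set
$$U=\mathrm{Proj}_{[0,1]}\Big(\max_I\frac{\sum_{i\in I}Y_i-\eta k}{|I|}+\frac{\tau}{k}\Big), \tag{3}$$
where $I$ ranges over nonempty intervals of bins. This defines the *envelopes* $U(z,x')$, $U_r(z)$ and $U_g(z)$.

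### Optimistic planning

For $q(z,x')\ge0$, write $q(z)=\sum_{x'}q(z,x')$. Let $\mathcal Q$ be the set of such $q$ that satisfy
$$\sum_a q(1,x,a)=\mathbf 1\{x=x_1\},\qquad \sum_a q(h+1,x',a)=\sum_{x,a}q(h,x,a,x')\quad(h<H),$$
$$q(z,x')\le U(z,x')\,q(z)+15\eta .$$
Put $\widehat V_\diamond(q)=\sum_z q(z)U_\diamond(z)$. The slack is $\sigma=16Z\eta$. Under Assumption 1 we add $H\sqrt S\,B_{\mathcal E}$ to $\sigma$, where $\mathcal E$ is the current epoch. We solve
$$\max_{q\in\mathcal Q}\widehat V_r(q)\quad\text{subject to}\quad \widehat V_g(q)\ge\min\Big\{b-\sigma,\ \max_{q'\in\mathcal Q}\widehat V_g(q')\Big\}. \tag{4}$$
The policy of $q$ is $\pi_h(a|x)\propto q(h,x,a)$. It is arbitrary where undefined, or if $\mathcal Q$ is empty.

**Algorithm 1 (Restarted optimistic planning with replay).** Cut the episodes into epochs of length $W$; the last may be shorter. At the start of each epoch, set all envelopes and widths to $1$. Repeat the following for $j=1,2,\dots$, stopping as soon as the epoch ends.

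1. **Plan.** Solve (4) to obtain a policy $\pi_j$. Let $w_j$ denote the current widths.
2. **Trial.** Play $\pi_j$ until the sum of $w_j(z)$ over all visits in this trial is at least $\tau$ at the end of an episode. Let $T_j$ be the number of episodes used.
3. **Replay.** Let $N$ be the least power of two with $N\ge T_1+\dots+T_j$. For each of $N$ episodes, independently draw $i\le j$ with probability proportional to $T_i$ and play $\pi_i$.
4. **Estimate.** Recompute all envelopes and widths from this replay.

Each step takes polynomial time. The parameters $B_\Delta$, $B_\star$ and $\gamma$ enter only through the choice of $W$.

## 5 Main results

Below, $c$ and $C$ are positive absolute constants.

### Lower bounds

All lower bounds assume $1\le B_\Delta\le M$, $0\le\gamma\le1/4$, $S\ge2$, $A\ge3$ and $H\ge2$. Tabular CMDPs are linear kernel CMDPs, so the bounds apply to that model too.

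**Theorem 4 (Fixed optimal policy + Assumptions 1 and 2).** For every algorithm, even one given local budgets, there is an instance in $\mathcal M(B_\Delta,0,\gamma)$ on which $\mathrm{DR}=\mathrm{DR}^+$ and
$$\mathbb E[\mathrm{CV}^+]+\Big(\gamma+(B_\Delta/M)^{1/3}\Big)\mathbb E[\mathrm{DR}]\ \ge\ \frac{c\,M^{2/3}B_\Delta^{1/3}}{\log^3M}.$$

Suppose $\gamma\ge(B_\Delta/M)^{1/3}$. Then pushing $\mathrm{CV}^+$ below half the right-hand side costs regret of order $\gamma^{-1}M^{2/3}B_\Delta^{1/3}$, up to logarithms. This is the regret bound of Ding and Lavaei at $B_\star=0$.

**Theorem 5 (Moving optimal policy, no local budgets).** Let $B_\star\ge4$ and $\frac1{16\sqrt M}\le\epsilon\le\frac1{16}$. Suppose an algorithm has $\mathbb E[\mathrm{CV}]\le M\epsilon/32$ on every instance in $\mathcal M(B_\Delta,B_\star,\gamma)$. Then on some instance in this class,
$$\mathbb E[\mathrm{DR}^+]\ \ge\ c\min\Big\{\frac{M\epsilon}{\gamma+\epsilon},\ \frac{B_\Delta}{\epsilon^2(\gamma+\epsilon)},\ \frac{B_\star}{\epsilon^2}\Big\}.$$

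Each of these two theorems forbids cancellation in only one criterion.

### Upper bound

**Theorem 6 (Tabular CMDP).** Let $\kappa=S^3A^2H^4\iota^5$. On every instance in $\mathcal M(B_\Delta,B_\star,\gamma)$, with probability at least $1-p$, Algorithm 1 satisfies
$$\mathrm{CV}^+\le C\kappa\Big(\frac M{\sqrt W}+WB_\Delta\Big),$$
$$\mathrm{DR}^+\le C\kappa\Big(\frac M{\sqrt W}+WB_\Delta+W\min\Big\{B_\star,\ \frac{B_\Delta}\gamma,\ \sqrt W B_\Delta\Big\}\Big).$$
Under Assumption 1, the term containing the minimum is absent.

**Corollary 7 (Minimax rate).** In the parameter range of the lower bounds, let
$$\mathcal R=\min\Big\{M^{2/3}(B_\Delta+B_\star)^{1/3},\ M^{2/3}(B_\Delta/\gamma)^{1/3},\ M^{3/4}B_\Delta^{1/4}\Big\}.$$
Then, with $\kappa$ evaluated at $p=1/M$,
$$\frac{c\,\mathcal R}{\log^3M}\ \le\ \inf_{\text{algorithms}}\ \sup_{\mathcal M(B_\Delta,B_\star,\gamma)}\mathbb E[\mathrm{DR}^++\mathrm{CV}^+]\ \le\ C\kappa\,\mathcal R .$$
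Under Assumption 1, the same holds with $\mathcal R=M^{2/3}B_\Delta^{1/3}$.

The two assumptions therefore have different values. Local budgets remove $B_\star$ entirely, and the trade-off in $\rho$ in Table 1 is unnecessary. A margin caps the effect of $B_\star$ at $B_\Delta/\gamma$, so it enters the rate as $\gamma^{-1/3}$. When $B_\star\le B_\Delta$, neither assumption changes the rate beyond logarithms.

### Signed criteria

Ding and Lavaei ask whether prior knowledge of the budgets can be relaxed. Under Assumption 1, Theorem 6 gives $M^{2/3}B_\Delta^{1/3}$ with no knowledge of $B_\star$. The next result shows that such an algorithm cannot have smaller violation when $B_\star$ happens to be zero.

**Theorem 8 (Unknown $B_\star$ + Assumption 1).** Let $B_\star\ge4$. Suppose an algorithm, given local budgets, has $\mathbb E[\mathrm{DR}]\le M/10$ on every instance in $\mathcal M(B_\Delta,B_\star,0)$. Then on some instance in $\mathcal M(B_\Delta,0,0)$,
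$$\mathbb E[\mathrm{CV}]\ \ge\ c\min\big\{\sqrt{MB_\star},\ M^{2/3}B_\Delta^{1/3}\big\}.$$

An algorithm thus pays for all the policy variation it guards against, even when none occurs.

## 6 Proof sketch

Complete proofs are in Appendices B–E.

### Lower bounds

In Theorem 4, two actions have the same reward and fluctuating utilities. One is always feasible, and the other is occasionally infeasible. Their fluctuations share about $\log M$ moments, so the whole history barely reveals which is which.

In Theorem 5, the rewarding actions are infeasible by $\epsilon$, except on rare blocks of length about $\epsilon^{-2}$. These blocks are too short to detect. The learner either violates the constraint on most blocks or loses reward on the rare ones. Each rare block uses about $\epsilon$ of $B_\Delta$ and $\epsilon/(\gamma+\epsilon)$ of $B_\star$.

### Upper bound

An envelope need not dominate its coordinate in every episode. However, on any interval of the replay, the coordinate exceeds it by at most $5\eta N$ in total. The envelope therefore dominates, up to $O(\eta)$, every average whose weights have bounded variation.

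The occupancy measures of the optimal policies are such weights whenever the model and the optimal policy each vary by at most $1$ in the epoch. A slack of order $W^{-1/2}$ thus withstands drift of order $1$.

## 7 Conclusion

We determined the minimax rate without cancellation for non-stationary tabular CMDPs, jointly in $M$, $B_\Delta$, $B_\star$ and $\gamma$, with and without local budgets. Both terms in the sum $B_\Delta+B_\star$ of Ding and Lavaei are necessary for this problem, for different reasons.

The results have three limits. The factor $\kappa$ is larger than the size factors in their tabular bounds, and we have not optimized it. Our upper bound does not cover general linear kernel CMDPs or freely varying thresholds. Finally, we do not claim that $\mathcal R$ is a lower bound when both criteria are signed.

## Appendix A: Notation

We write $[n]=\{1,\dots,n\}$, $[t]_+=\max\{t,0\}$, and $\mathrm{TV}$ for total variation distance. The probability that $\pi$ visits $z$ in episode $m$ is $d^{\pi,m}(z)$. We put $\langle d,w\rangle=\sum_z d(z)w(z)$.

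## Appendix B: Proofs of the lower bounds

### B.1 Hard instances

There are two states $\{0,1\}$, three actions $\{0,1,2\}$ and two steps, with $x_1=0$ and $b=1/2$.

- At step 1, action $a$ gives reward $\mathbf 1\{a\ne0\}$ and utility $0$. From $x_1$ it leads to state $1$ with probability $\frac12+s_a^m$.
- At step 2, the reward is $0$ and the utility equals the state.

All other entries are fixed. For larger sizes, add unreachable states, copies of action $0$, and steps with no reward or utility. Writing $\pi(a)=\pi_1(a|x_1)$, we have
$$V_r^{\pi,m}=1-\pi(0),\qquad V_g^{\pi,m}-b=\sum_a\pi(a)s_a^m .$$

Given $\frac1{16\sqrt M}\le\epsilon\le\frac1{16}$, put $\ell=\lfloor1/(256\epsilon^2)\rfloor$ and $K=\lfloor M/\ell\rfloor$. Then
$$\ell\ge\frac1{512\epsilon^2},\qquad K\ell\ge\frac M2,\qquad K\le512M\epsilon^2. \tag{5}$$
The vector $s^m$ is constant on each of $K$ consecutive blocks of $\ell$ episodes. Leftover episodes keep the model of the last block.

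In all constructions $s_0$ is constant, and $s_1,s_2\in[-\epsilon,\epsilon]$ each change by at most $\epsilon$ between blocks. A block boundary therefore contributes at most $2\epsilon$ to (1). By (5), the budget (1) holds whenever
$$\epsilon\le\tfrac1{16}(B_\Delta/M)^{1/3}. \tag{6}$$
In Theorems 4 and 8 we announce $B_{\mathcal E}$ as $2\epsilon$ times the number of block boundaries within $\mathcal E$. These numbers are the same for every instance in the construction. They can be made exact by also moving an unreachable row of $P_1$ at each boundary.

We give the learner extra feedback. After each episode it sees an independent coin with mean $\frac12+s_a^m$ for *every* action $a$, and the coin of its chosen action is its next state. Its policy is then a function of past coins and its own randomness. We draw the instance at random before play, so any lower bound on average holds for some fixed instance.

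**Lemma 9 (Indistinguishable blocks).** For a distribution $\nu$ on $[-\epsilon,\epsilon]$, let $\mathbb Q_\nu$ be the law of $\ell$ coins with common mean $\frac12+s$, where $s\sim\nu$. If $\nu$ and $\nu'$ have the same moments of all orders below $n\ge1$, then $\mathrm{TV}(\mathbb Q_\nu,\mathbb Q_{\nu'})\le7^{-n}$.

*Proof.* Encode the coins as signs $\xi_t$. The density of $\mathbb Q_\nu$ with respect to the uniform law is $f_\nu=\mathbb E_\nu\prod_t(1+2s\xi_t)$. Products of distinct signs are orthonormal, so
$$\|f_\nu-f_{\nu'}\|_{L^2}^2=\sum_{j\ge n}\binom\ell j4^j\big(\mathbb E_\nu s^j-\mathbb E_{\nu'}s^j\big)^2\le4\sum_{j\ge n}(4\ell\epsilon^2)^j\le4\cdot\tfrac{64}{63}\cdot64^{-n}.$$
The total variation distance is at most half the $L^2$ distance. ∎

Taking $n=1$ shows that any change of $(s_1,s_2)$ within one block changes the law of its coins by at most $2/7$.

### B.2 Proof of Theorem 4

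**Lemma 10 (Parity priors).** For $n\ge2$ there are distributions $\nu_+$ and $\nu_-$ on $[-\epsilon/n^2,\ \epsilon-\epsilon/n^2]$ such that:

1. their moments of all orders below $n$ agree;
2. $\nu_+$ is supported on $[0,\epsilon]$ and $\nu_+(\{0\})\ge n^{-1/2}$;
3. $\nu_-(\{-\epsilon/n^2\})\ge n^{-1/2}$.

*Proof.* Let $J+n\sim\mathrm{Binomial}(2n,\frac12)$. The $2n$-th finite difference annihilates every polynomial $f$ of degree below $2n$, so $\mathbb E[(-1)^Jf(J)]=0$ for such $f$. In particular, each parity of $J$ has probability $\frac12$.

Let $\nu_+$ and $\nu_-$ be the laws of $\epsilon(J^2-1)/n^2$ given that $J$ is odd and even, respectively. The identity above gives claim 1. Odd $J$ satisfy $J^2\ge1$, which gives the support in claim 2. Finally,
$$\Pr(J=0)=4^{-n}\binom{2n}n\ge\frac1{2\sqrt n},\qquad \Pr(|J|=1)=\frac{2n}{n+1}\Pr(J=0)\ge\frac1{2\sqrt n}.$$
Conditioning on the parity doubles these probabilities. ∎

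Take equality in (6), and put $n=\lceil\log_7(14M)\rceil$ and $\alpha=\epsilon/n^2$. Set $s_0=\gamma$. Draw a *good* action uniformly from $\{1,2\}$, once for the whole run, and call the other action *bad*. In each block, independently draw $s_{\rm good}\sim\nu_+$ and $s_{\rm bad}\sim\nu_-$.

The good action is always feasible and has the largest possible reward. The instance therefore lies in $\mathcal M(B_\Delta,0,\gamma)$, and the regret in episode $m$ is $\pi^m(0)\ge0$.

Call a block *critical* if $s_{\rm good}=0$ and $s_{\rm bad}=-\alpha$. This event has probability at least $1/n$ and is independent of which action is good. In a critical block $b-V_g^{\pi,m}=\alpha\pi({\rm bad})-\gamma\pi(0)$, so
$$[b-V_g^{\pi,m}]_++(\gamma+\alpha)\pi(0)\ \ge\ \alpha\big(1-\pi({\rm good})\big). \tag{7}$$

Fix an episode $m$ in block $i$. Let $\mathbb P_a$ be the law of the coins in blocks $1,\dots,i$, given that $a$ is good and block $i$ is critical. It is a product over blocks and actions, so Lemma 9 gives
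$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le2K\cdot7^{-n}+\tfrac27\le\tfrac37 .$$
Since $1-\pi^m(2)\ge\pi^m(1)$,
$$\mathbb E_1[1-\pi^m(1)]+\mathbb E_2[1-\pi^m(2)]\ge1-\mathrm{TV}(\mathbb P_1,\mathbb P_2)\ge\tfrac12 .$$
Average (7) over the good action and sum over episodes in critical blocks. The left side of (7) is nonnegative in every other episode. Hence
$$\mathbb E[\mathrm{CV}^+]+(\gamma+\alpha)\,\mathbb E[\mathrm{DR}]\ \ge\ K\ell\cdot\frac1n\cdot\frac\alpha4\ \ge\ \frac{M\epsilon}{8n^3}.$$
The theorem follows because $\alpha\le(B_\Delta/M)^{1/3}$ and $n\le C\log M$. ∎

### B.3 Proof of Theorem 5

Set $s_0=\gamma$. A block is either *closed*, with $s_1=s_2=-\epsilon$, or *open*, with $s_1=s_2=0$. Put $u=\epsilon/(\gamma+\epsilon)$ and $y=\pi(0)$. Direct calculation gives the following.

| Block | Optimal $y$ | Regret | $b-V_g^{\pi,m}$ |
|---|---|---|---|
| closed | $u$ | $y-u$ | $(\gamma+\epsilon)(u-y)$ |
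| open | $0$ | $y$ | $-\gamma y$ |

In both rows, any surplus of utility is at most $\gamma+\epsilon$ times the positive part of the regret. Therefore
$$\mathrm{CV}^+\le\mathrm{CV}+(\gamma+\epsilon)\,\mathrm{DR}^+. \tag{8}$$

Let
$$L=\Big\lfloor\min\Big\{K,\frac{B_\Delta}{4\epsilon},\frac{B_\star}{4u}\Big\}\Big\rfloor\ge1,\qquad \phi=\frac L{2K}\le\frac12 .$$
Call a block *live* if fewer than $L$ earlier blocks are open. Open each live block with probability $\phi$, using a fresh coin, and close all other blocks.

Choose optimal policies that use only actions $0$ and $1$. An open block then contributes at most $4\epsilon$ to (1) and $4u$ to (2). So every instance lies in $\mathcal M(B_\Delta,B_\star,\gamma)$. The expected number of open blocks is at most $L/2$. By Markov's inequality, each block is live with probability at least $\frac12$.

Condition on everything before a live block, and consider an episode in it. Apply Lemma 9 with $n=1$ to the statistic $f=\min\{y/u,1\}\in[0,1]$. This gives
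$$\mathbb E_{\rm open}[y]+\mathbb E_{\rm closed}\big[[u-y]_+\big]\ \ge\ u\big(\mathbb E_{\rm open}f+1-\mathbb E_{\rm closed}f\big)\ \ge\ \tfrac57u .$$
Let $R=\mathbb E[\mathrm{DR}^+]$. Summing over episodes and using $1-\phi\ge\frac12$,
$$\frac R\phi+\frac{2\,\mathbb E[\mathrm{CV}^+]}{\gamma+\epsilon}\ \ge\ K\ell\cdot\frac12\cdot\frac57u\ \ge\ \frac5{28}Mu .$$
By (8) and the hypothesis, the second term is at most $Mu/16+2R$. Also $2R\le R/\phi$. Thus $2R/\phi\ge Mu/10$, and
$$R\ge\phi Mu/20\ge L\ell u/40 .$$
Since $L$ is at least half the minimum that defines it, (5) gives the claim. ∎

### B.4 Proof of Theorem 8

Let $\epsilon=\frac1{16}\min\{(B_\Delta/M)^{1/3},\sqrt{B_\star/(4M)}\}$ and $0\le\zeta<\epsilon$. Set $s_0=0$. In each block, independently draw a good action uniformly from $\{1,2\}$. Set $s_{\rm good}=-\zeta$ and $s_{\rm bad}=-\epsilon$. No action has a surplus of utility, so
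$$\mathrm{CV}\ge\epsilon\sum_m\pi^m({\rm bad}).$$

First let $\zeta=0$. The good action is optimal, with path length at most $2K\le B_\star$, and $\mathrm{DR}=\sum_m\pi^m(0)$. Lemma 9 gives $\mathbb E[1-\pi^m({\rm good})]\ge\frac12\cdot\frac57$ in every episode of every block. The hypothesis then implies
$$\mathbb E\sum_m\pi^m({\rm bad})\ \ge\ \frac{5M}{28}-\frac M{10}\ >\ \frac M{14}.$$

The left side is a polynomial in $\zeta$, so it still exceeds $M/14$ for some $\zeta>0$. For that $\zeta$, every feasible policy plays action $0$ at $x_1$ with probability one. The instance therefore lies in $\mathcal M(B_\Delta,0,0)$, and $\mathbb E[\mathrm{CV}]\ge M\epsilon/14$. ∎

## Appendix C: Proof of Theorem 6

For an epoch, let $\Delta$ be $\sqrt S$ times the part of the sum (1) that lies within it. Let $\Delta_\star$ be the corresponding part of (2). Summed over epochs, these are at most $\sqrt SB_\Delta$ and $B_\star$. Within an epoch, each coordinate of the model has total variation at most $\Delta$.

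An epoch with $\Delta>1$ contributes at most $HW\le HW\Delta$ to either criterion. **Lemmas 11–14 concern an epoch with $\Delta\le1$, on the event defined in C.1.**

Let $\underline d^\pi(z)$ be the minimum of $d^{\pi,m}(z)$ over the epoch. Define
$$\beta_j=\langle\underline d^{\pi_j},w_j\rangle,\qquad n_j(z)=\sum_{i\le j}T_i\,\underline d^{\pi_i}(z).$$
By Lemma 15, for every $m$ in the epoch,
$$\beta_j\le\langle d^{\pi_j,m},w_j\rangle\le\beta_j+H\Delta. \tag{9}$$
Let $j(m)$ be the index of the policy played in episode $m$.

### C.1 The high-probability event

We require three statements to hold in all epochs.

**(E1)** Consider any completed replay, any $z$ with $k(z)\ge1$, and any coordinate $\theta^m$ of $z$. Let $\theta_i$ be its value in the episode that produced $Y_i$. Then for every interval $I$ of bins,
$$\Big|\sum_{i\in I}(Y_i-\theta_i)\Big|\le\sqrt{|I|\iota}.$$

Fix the number of bins, and set $Y_i-\theta_i=0$ for a bin without a visit. Given the history up to the first visit, this increment has mean zero and a range of length one. The Azuma–Hoeffding inequality bounds each failure probability by $2e^{-2\iota}$. There are at most $(S+2)ZM^4$ choices of replay, coordinate, number of bins and interval.

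**(E2)** For every trial $j$ and every $z$,
$$w_j(z)\le\frac{4\iota\tau}{1+n_{j-1}(z)}.$$

This is trivial if $n=n_{j-1}(z)<\iota$. Otherwise, given the past, each of the $N$ episodes of replay $j-1$ independently visits $z$ with probability at least $n/N$. Let $k$ be the largest power of two not exceeding $n/\iota$. Each of the $k$ bins is missed with probability at most $e^{-n/k}\le e^{-\iota}$. If none is missed, then $k(z)\ge n/(2\iota)$, and the bound follows. There are at most $ZM^2$ such bins in total.

**(E3)** The inequalities of Lemma 16 hold for two processes. The first is the sum of the widths visited in episode $m$, set to zero during replays. The second is $\beta_{j(m)}$. Conditional means are taken before the policy of episode $m$ is drawn.

The total failure probability is at most $11SZM^4e^{-\iota}\le p$.

### C.2 Optimism

**Lemma 11 (Envelopes).** Let $U$ be the envelope of a coordinate $\theta^m$ of $z$, computed from a replay of length $N$.

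(a) For every $m$ in the epoch, $U\le\theta^m+\Delta+2w(z)$.

(b) If weights $\lambda^t\in[0,1]$ on the replay have total variation at most $2$, then $\frac1N\sum_t\lambda^t(\theta^t-U)\le15\eta$.

*Proof.* If $k=k(z)\le\tau$, then $U=w(z)=1$ and both claims hold. Assume $k>\tau$, so that $1/k\le\eta$. By (E1) and the AM–GM inequality,
$$\Big|\sum_{i\in I}(Y_i-\theta_i)\Big|\le\eta k+\frac{|I|\iota}{4\eta k}\le\eta k+\frac{|I|\tau}k. \tag{10}$$
Substituting this in (3) gives $U\le\max_i\theta_i+2\tau/k$, which proves (a).

For (b) we may assume $U<1$. Then (3) and (10) give $\sum_{i\in I}(\theta_i-U)\le2\eta k$ for every $I$. An interval $\mathcal T$ of episodes consists of an interval of whole bins and at most two partial bins. Replacing $\theta^t$ by $\theta_i$ in the whole bins changes the sum by at most $\Delta N/k$. Hence
$$\sum_{t\in\mathcal T}(\theta^t-U)\le\frac Nk\,(2\eta k+\Delta+2)\le5\eta N. \tag{11}$$

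Write $\lambda^t=\int_0^1\mathbf 1\{\lambda^t>v\}\,dv$. Each level set is a union of maximal intervals. The integral over $v$ of their number equals the first weight plus $\sum_t[\lambda^{t+1}-\lambda^t]_+$, which is at most $3$. Apply (11) to each interval and integrate. ∎

Claim (a) also holds for the initial values $U=w=1$.

**Lemma 12 (Optimism).** Let $\Lambda=\min\{\Delta_\star,\ H\Delta/\gamma,\ H\Delta/\eta\}$, or $\Lambda=0$ under Assumption 1. Then $\mathcal Q$ is nonempty. Every solution $q$ of (4) satisfies, for all $m$ in the epoch,
$$\widehat V_g(q)\ge b-\sigma-H\Delta,\qquad \widehat V_r(q)\ge V_r^{\star,m}-H\Delta-15Z\eta-H\Lambda .$$

*Proof.* Before the first replay, $\mathcal Q$ contains every flow and $\widehat V_r=\widehat V_g=H$. The claims are then immediate.

Otherwise, let $(u^t)$ be any sequence of policies, indexed by the latest replay, with path length at most $1$. Define its average flow
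$$\bar q(z,x')=\frac1N\sum_td^{u^t,t}(z)\,P^t(x'|z).$$
It satisfies the flow equations because each summand does. By Lemma 15, the weights $d^{u^t,t}(z)$ have total variation at most $2$. Applying Lemma 11(b) to every coordinate gives
$$\bar q\in\mathcal Q,\qquad \widehat V_\diamond(\bar q)\ge\frac1N\sum_tV_\diamond^{u^t,t}-15Z\eta. \tag{12}$$

Let $q^\star$ be the average flow of the constant sequence $u^t=\pi^{\star,m}$. By (12) and Lemma 15,
$$\widehat V_g(q^\star)\ge b-H\Delta-15Z\eta,\qquad \widehat V_r(q^\star)\ge V_r^{\star,m}-H\Delta-15Z\eta .$$
The first inequality and the constraint in (4) give the utility claim.

The reward claim is trivial if $\Lambda\ge1$. Otherwise it suffices to find $q'\in\mathcal Q$ with $\widehat V_g(q')\ge b-\sigma$ and the claimed reward. There are four cases.

- *Assumption 1 holds.* Take $q'=q^\star$. By Lemma 15, the term $H\Delta$ in its utility bound can be replaced by $H\sqrt SB_{\mathcal E}$, which is included in $\sigma$.
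- *$\Lambda=H\Delta/\eta$.* Take $q'=q^\star$. Here $H\Delta<\eta$, so $H\Delta+15Z\eta\le\sigma$.
- *$\Lambda=H\Delta/\gamma$.* Take $q'=(1-\Lambda)q^\star+\Lambda q^\circ$, where $q^\circ$ is the average flow of the constant sequence $\bar\pi^m$. The utility bound gains $\Lambda\gamma=H\Delta$, and the reward bound loses at most $H\Lambda$.
- *$\Lambda=\Delta_\star$.* Take the average flow of $u^t=\pi^{\star,t}$. Every term $V_g^{u^t,t}$ in (12) is at least $b$, so drift causes no loss of utility. By Lemma 15, every term $V_r^{u^t,t}$ is at least $V_r^{\star,m}-H(\Delta+\Delta_\star)$. ∎

### C.3 Model prediction error

**Lemma 13 (Prediction error).** Let $q$ be the solution of (4) that defines $\pi_j$. For every $m$ in the epoch and $\diamond\in\{r,g\}$,
$$\widehat V_\diamond(q)-V_\diamond^{\pi_j,m}\le2HS\,(2\beta_j+3H\Delta+15Z\eta).$$

*Proof.* Write $d=d^{\pi_j,m}$, $P=P^m$ and $w=w_j$. Let $e_h$ be the sum of $[q(z)-d(z)]_+$ over the triples at step $h$. Both flows use the policy $\pi_j$, so $e_h$ equals the same sum for their state marginals. In particular $e_1=0$.

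Suppose $q(z)>0$. Put $\widetilde P(x'|z)=q(z,x')/q(z)$ and $\mu=\min\{q(z),d(z)\}$. The definition of $\mathcal Q$ gives $\mu\widetilde P(x'|z)\le\mu U(z,x')+15\eta$. By Lemma 11(a),
$$\begin{aligned}q(z,x')-d(z)P(x'|z)&\le(q(z)-\mu)\widetilde P(x'|z)+\mu\big(\widetilde P(x'|z)-P(x'|z)\big)\\&\le[q(z)-d(z)]_+\widetilde P(x'|z)+d(z)\big(\Delta+2w(z)\big)+15\eta .\end{aligned}$$
The last expression is nonnegative. If $q(z)=0$, the left side is nonpositive. Summing over $x'$ and the triples at step $h$ gives
$$e_{h+1}\le e_h+S\sum_{z\text{ at step }h}\Big(d(z)\big(\Delta+2w(z)\big)+15\eta\Big).$$
Hence $e_h\le SE$ for all $h$, where $E=H\Delta+2\langle d,w\rangle+15Z\eta$.

Since $0\le U_\diamond\le1$, another use of Lemma 11(a) gives
$$\widehat V_\diamond(q)\le\langle d,U_\diamond\rangle+\sum_he_h\le V_\diamond^{\pi_j,m}+E+HSE .$$
Now apply (9). ∎

**Lemma 14 (Total width).** Summing over the epoch,
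$$\sum_m\beta_{j(m)}\le C\big(Z^2\iota^4\tau+Z\iota^2HW\Delta\big).$$

*Proof.* The realized sum of widths in a trial is at most $\tau+H$. It is at least $\tau$ if the trial is completed. Since $\tau\ge2H\iota$, (E3) and (9) give
$$T_j\beta_j\le4\tau\ \text{ for every trial},\qquad T_j(\beta_j+H\Delta)\ge\tau/4\ \text{ for every completed trial}. \tag{13}$$

Put $v_j(z)=(n_j(z)-n_{j-1}(z))/(1+n_{j-1}(z))$. By (E2), $T_j\beta_j\le4\iota\tau\sum_zv_j(z)$. Combining this with (13),
$$T_j\beta_j\le4\iota\tau\sum_z\min\{1,v_j(z)\}\le8\iota\tau\sum_z\ln\frac{1+n_j(z)}{1+n_{j-1}(z)} .$$
The logarithms telescope, and $n_j(z)\le W$. Therefore
$$G:=\sum_jT_j\beta_j\le8Z\iota^2\tau .$$
By (13), the number $F$ of completed trials satisfies
$$F\le4(G+HW\Delta)/\tau\le32Z\iota^2+4HW\Delta/\tau .$$

Replay $j$ has at most $2(T_1+\dots+T_j)$ episodes. In each of them, the conditional mean of $\beta_{j(m)}$ is at most $G/(T_1+\dots+T_j)$. Over all trials and replays, the conditional means thus sum to at most $(1+2F)G$. By (E3),
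$$\sum_m\beta_{j(m)}\le2(1+2F)G+H\iota ,$$
which gives the claim. ∎

### C.4 Dynamic regret and constraint violation

Lemmas 12 and 13 hold for every episode of the epoch, so they cover replays as well as trials. They give
$$[b-V_g^{\pi^m,m}]_+\le CHS\big(\beta_{j(m)}+H\Delta+Z\eta\big)+\sigma,$$
$$[V_r^{\star,m}-V_r^{\pi^m,m}]_+\le CHS\big(\beta_{j(m)}+H\Delta+Z\eta\big)+H\Lambda .$$
By Lemma 14, the first term on the right sums over the epoch to at most
$$C\big(\kappa\sqrt W+SH^2Z\iota^2\,W\Delta\big).$$
This also covers epochs with $\Delta>1$. There are at most $2M/W$ epochs and $\sqrt S\le Z$, so the total is at most $C\kappa(M/\sqrt W+WB_\Delta)$.

The slack $\sigma$ contributes at most $16ZM/\sqrt W+H\sqrt S\,WB_\Delta$ in total. The term $H\Lambda$ vanishes under Assumption 1. Otherwise it contributes at most
$$HW\min\big\{B_\star,\ H\sqrt SB_\Delta/\gamma,\ H\sqrt{SW}\,B_\Delta\big\}.$$
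This proves Theorem 6. ∎

## Appendix D: Proof of Corollary 7

With either definition, $M^{2/3}B_\Delta^{1/3}\le\mathcal R\le M$.

**Upper bound.** Take $p=1/M$ and $W=\lceil(M/\mathcal R)^2\rceil\le2(M/\mathcal R)^2$. Then $M/\sqrt W\le\mathcal R$ and $WB_\Delta\le2\mathcal R$. Without Assumption 1, the term that attains the minimum in $\mathcal R$ makes the corresponding one of $WB_\star$, $WB_\Delta/\gamma$ and $W^{3/2}B_\Delta$ at most $3\mathcal R$. Apply Theorem 6. Its failure event adds at most $2H$ to the expectation.

**Lower bound.** Theorem 4 gives the claim under Assumption 1. It also gives the claim when $B_\star\le4B_\Delta$, since then $\mathcal R\le2M^{2/3}B_\Delta^{1/3}$.

Otherwise $B_\star>4B_\Delta\ge4$. Apply Theorem 5 with $\epsilon=\mathcal R/(16M)$. If its hypothesis fails, some instance has $\mathbb E[\mathrm{CV}^+]>\mathcal R/512$. If it holds, each term in its minimum is at least $c\mathcal R$, because
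$$\gamma+\epsilon\le\min\{1,\,2\max\{\gamma,\epsilon\}\},\qquad \mathcal R^3\le M^2B_\Delta/\gamma,\qquad \mathcal R^4\le M^3B_\Delta,\qquad \mathcal R^3\le2M^2B_\star .\qquad ∎$$

## Appendix E: Auxiliary lemmas

**Lemma 15 (Smoothness).** Let $(u^m)$ be a sequence of policies with path length $D$, indexed by an interval within an epoch. For every step $h$,
$$\sum_m\sum_{z\text{ at step }h}\big|d^{u^{m+1},m+1}(z)-d^{u^m,m}(z)\big|\le\Delta+D .$$
For any $m,m'$ in the interval, $|V_\diamond^{u^m,m}-V_\diamond^{u^{m'},m'}|\le H(\Delta+D)$. For $\diamond=g$, under Assumption 1, $\Delta$ may be replaced by $\sqrt SB_{\mathcal E}$.

*Proof.* Replace one kernel or decision rule at a time. Stochastic kernels do not increase $\ell_1$ distance. Each replacement therefore changes the distribution at step $h$ by at most the largest $\ell_1$ change of a row. For a transition kernel, this is at most $\sqrt S$ times the Euclidean change of the table. Summing gives the first claim.

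The second claim follows from $V_\diamond^{\pi,m}=\langle d^{\pi,m},\diamond^m\rangle$ and $0\le\diamond^m\le1$. The utility value depends only on $P$ and $g$, which gives the last claim. ∎

**Lemma 16 (Concentration).** Let $X_1,\dots,X_M\in[0,H]$ be adapted, with conditional means $\bar X_m$. With probability at least $1-2M^2e^{-\iota}$, every interval $I$ satisfies
$$\sum_{m\in I}X_m\le2\sum_{m\in I}\bar X_m+H\iota,\qquad \sum_{m\in I}\bar X_m\le2\sum_{m\in I}X_m+2H\iota .$$

*Proof.* On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. Hence $\exp((X_m-2\bar X_m)/H)$ and $\exp((\bar X_m/2-X_m)/H)$ have conditional means at most one. Apply Markov's inequality to their products over $I$, and take a union bound over intervals. ∎
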